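# A Short Proof of the Privacy Criterion for Bell Polynomial Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoshino (2023) determines when sampling with a Bell polynomial distribution is differentially private, given positive dummies fixed in advance and at least two cells. The criterion assumes two monotonicity conditions. We prove it from the convolution identity of the Bell polynomials, and the second condition turns out to be redundant. With at least three cells, the same argument gives an exact criterion that assumes neither condition. For quasi-multinomial sampling, the first condition follows from one logarithmic derivative, which replaces the longest part of the original proof. This derivative also gives the growth of the minimum dummy, which is bounded in the sample size exactly when the privacy budget exceeds one.

*Keywords: Convolution, Differential privacy, Monotone likelihood ratio, Quasi-multinomial distribution*

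## 1 Introduction

A sample can reveal that a cell of a population is occupied. For this reason ordinary random sampling fails differential privacy (Dwork et al., 2006). A remedy is to add a positive weight, called a dummy, to every cell before sampling. Since dummies distort the published data, one wants to know how small they can be.

Machanavajjhala et al. (2008) answer this question for the Dirichlet-multinomial distribution, where the minimum dummy is proportional to the sample size. Hoshino (2023, Theorem 4) extends the answer to the Bell polynomial distributions (BPD) that satisfy two monotonicity conditions. The chief application is quasi-multinomial sampling, whose minimum dummy stays bounded when the privacy budget exceeds one.

Most of the labor in that proof, the only one known to us, concerns the two conditions. To verify the first, Hoshino (2023) establishes a test on partial Bell polynomials by splitting a sum where its terms change sign. The test is then applied to a closed form of those polynomials. The second condition is checked separately.

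The present article replaces these steps with two observations. First, a bound on the ratio of two sequences survives convolution with a nonnegative sequence. This proves the general criterion without the second condition. Second, the logarithmic derivative of the quasi-multinomial weight $t(t+r)^{r-1}$ is $(1+1/t)\,r/(t+r)$, which plainly increases with $r$. This verifies the first condition without partial Bell polynomials.

The tools themselves are standard. The reduction to the two cells that a moving individual affects, and the choice of an extreme population, follow Machanavajjhala et al. (2008) and Hoshino (2023); see also Quick (2019, Section 2.1). The first observation is the post-processing principle (Dwork and Roth, 2014, Proposition 2.1), written for coefficients. The second uses the familiar method of integrating a monotone score to obtain a monotone likelihood ratio; Derbazi (2026, Theorem 3.5) gives a recent account. Our contribution is to apply them to this problem.

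Section 2 fixes the definitions. Section 3 states the general criterion. Section 4 treats quasi-multinomial sampling and corrects a misprint in the limit of its minimum dummy. Section 5 compares the two proofs. Complete proofs are given in the Appendix, and none of them relies on a result of Hoshino (2023).

## 2 Preliminaries

Throughout, the population size $n$ and the sample size $m$ are positive integers, and the privacy budget $\epsilon$ is positive. The number of cells is $J\ge2$. This restriction is implicit in Hoshino (2023), since no individual can move when $J=1$.

### 2.1 Differential privacy

Let $\mathcal F_{n,J}$ be the set of vectors of $J$ nonnegative integers with sum $n$. A sampling method takes a population $\vec n\in\mathcal F_{n,J}$ and publishes a random $\vec m\in\mathcal F_{m,J}$.

Two populations are neighbors if they differ by the move of one individual. With $\vec e_j$ denoting the $j$th unit vector, this means that

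$$\vec n=\vec a+\vec e_k,\qquad \vec n'=\vec a+\vec e_j,\qquad j\ne k, \tag{1}$$

where $\vec a\in\mathcal F_{n-1,J}$ counts the individuals who stay.

**Definition 1 (Machanavajjhala et al., 2008)** *A sampling method is $\epsilon$-differentially private ($\epsilon$-DP) if $\mathrm P(\vec m;\vec n)\le e^\epsilon\,\mathrm P(\vec m;\vec n')$ for all $\vec m\in\mathcal F_{m,J}$ and all neighbors $\vec n,\vec n'\in\mathcal F_{n,J}$.*

### 2.2 Bell polynomials

A characteristic sequence is a real sequence $\boldsymbol w=(w_1,w_2,\ldots)$ with $w_1>0$ and $w_i\ge0$ for $i\ge2$. Its Bell polynomials $B_r(\lambda)=B_r(\lambda,\boldsymbol w)$ are defined by the formal power series

$$\sum_{r\ge0}B_r(\lambda)\frac{z^r}{r!}=\exp\Big(\lambda\sum_{i\ge1}w_i\frac{z^i}{i!}\Big). \tag{2}$$

The coefficient of $\lambda^k$ in $B_r(\lambda)$ is the partial Bell polynomial $B_{r,k}$; see Comtet (1974).

Expanding (2) shows that $B_0=1$ and that $B_r$ has degree $r$, with nonnegative coefficients and leading coefficient $w_1^r>0$. Hence, for $\lambda>0$,

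$$R_r(\lambda):=\frac{B_r(\lambda+1)}{B_r(\lambda)}\ \ge\ 1=R_0(\lambda). \tag{3}$$

Multiplying two copies of (2) gives the classical convolution identity

$$B_r(\lambda+t)=\sum_{i=0}^r\binom ri B_i(\lambda)B_{r-i}(t); \tag{4}$$

see, e.g., Huillet and Martínez (2013, eq. 6).

## 3 Privacy of Bell Polynomial Sampling

Fix dummies $\gamma_1,\ldots,\gamma_J>0$ that do not depend on $\vec n$. Write $\gamma_\cdot=\sum_j\gamma_j$ and $\gamma=\min_j\gamma_j$.

**Definition 2 (Hoshino, 2023)** *BPD sampling with a characteristic sequence $\boldsymbol w$ publishes $\vec m\in\mathcal F_{m,J}$ with probability*

$$\mathrm P(\vec m;\vec n)=\binom m{\vec m}\frac{\prod_{j=1}^JB_{m_j}(n_j+\gamma_j)}{B_m(n+\gamma_\cdot)}. \tag{5}$$

These probabilities sum to one by (4). The same identity controls their privacy.

**Theorem 1** *For any characteristic sequence, put $M=\max_{0\le r\le m}R_r(\gamma)$. BPD sampling (5) is $\epsilon$-DP if $M\le e^\epsilon$. The converse holds provided that $M=R_m(\gamma)$ or $J\ge3$.*

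Hoshino (2023) considers two classes of characteristic sequences. In our notation they are

$$\begin{aligned}
\mathcal W_1&=\{\boldsymbol w: R_{r+1}(\lambda)\ge R_r(\lambda)\text{ for all }r\ge1,\ \lambda>0\},\\
\mathcal W_2&=\{\boldsymbol w: R_r(\lambda)\text{ is nonincreasing in }\lambda>0\text{ for all }r\ge1\}.
\end{aligned}$$

If $\boldsymbol w\in\mathcal W_1$, then $M=R_m(\gamma)$. Theorem 1 therefore contains Theorem 4 of that article, which is the following statement under the stronger hypothesis $\boldsymbol w\in\mathcal W_1\cap\mathcal W_2$.

**Corollary 1** *Let $\boldsymbol w\in\mathcal W_1$. Then BPD sampling (5) is $\epsilon$-DP if and only if*

$$\frac{B_m(\gamma+1)}{B_m(\gamma)}\le e^\epsilon.$$

Theorem 1 also gives the general sufficient condition of Hoshino (2023, Theorem 3). Comparing term by term, we have $R_r(\gamma)\le(1+1/\gamma)^r$. Hence every BPD sampling is $\epsilon$-DP when $\gamma\ge1/(e^{\epsilon/m}-1)$.

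The remaining hypotheses cannot simply be deleted. Take $\boldsymbol w=(1,0,5,0,0,\ldots)$ and $m=3$, with every dummy equal to one. Then $B_1=\lambda$, $B_2=\lambda^2$ and $B_3=\lambda^3+5\lambda$, so $R_0(1),\ldots,R_3(1)$ are $1,2,4,3$. For $J\ge3$ the least budget is $\log4$, although the formula of Corollary 1 would give $\log3$. For $J=2$ and $n=1$ the likelihood ratios are $R_r(1)/R_{3-r}(1)$, so the least budget is $\log3<\log M$.

## 4 Quasi-multinomial Sampling

The sequence $w_i=i^{i-1}$ has the Abel polynomials $B_r(\lambda)=\lambda(\lambda+r)^{r-1}$ as its Bell polynomials (Pitman, 2006, eq. 1.56). In this case (5) is the quasi-multinomial distribution of Consul and Mittal (1977):

$$\mathrm P(\vec m;\vec n)=\binom m{\vec m}\frac{\prod_{j=1}^J(n_j+\gamma_j)(n_j+\gamma_j+m_j)^{m_j-1}}{(n+\gamma_\cdot)(n+\gamma_\cdot+m)^{m-1}}. \tag{6}$$

**Theorem 2 (Hoshino, 2023, Corollary 2)** *Quasi-multinomial sampling (6) is $\epsilon$-DP if and only if*

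$$\Big(1+\frac1\gamma\Big)\Big(1+\frac1{\gamma+m}\Big)^{m-1}\le e^\epsilon. \tag{7}$$

The left side of (7) is continuous in $\gamma$ and decreases strictly from $\infty$ to $1$. Thus equality holds at a unique point $\gamma_m^*>0$, and (7) is equivalent to $\gamma\ge\gamma_m^*$. We call $\gamma_m^*$ the minimum dummy.

**Theorem 3** *For fixed $\epsilon$, the minimum dummy of quasi-multinomial sampling behaves as follows.*

*(i) If $\epsilon>1$, then $\gamma_m^*$ increases to $1/(e^{\epsilon-1}-1)$ as $m\to\infty$.*

*(ii) If $\epsilon=1$, then $\sqrt m-1<\gamma_m^*<\sqrt m$ for every $m$.*

*(iii) If $\epsilon<1$, then $-1<\gamma_m^*-(1/\epsilon-1)m<1/(1-\epsilon)$ for every $m$.*

Hoshino (2023, Theorem 6) states these three regimes as asymptotic formulae and omits the proof. The limit in case (i) is printed there as $1/(e^\epsilon-1)-1$, which is negative. This is evidently a misprint: the limits $.582$, $.157$ and $.0524$ tabulated in that article for $\epsilon=2,3,4$ agree with (i).

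## 5 Concluding Discussion

Table 1 compares the two routes to the quasi-multinomial criterion. They share the reduction to two cells, and the original deduction of Corollary 1 is also brief once both conditions are granted. The main savings are in the last two rows, where one condition disappears and the other is verified in a line.

Table 1: Steps of the Two Proofs

| Step | Hoshino (2023) | Present article |
|---|---|---|
| Cell that gains an individual | Bounds on a weighted mean | Nonnegative coefficients, (3) |
| Worst population frequency | Hypothesis $\mathcal W_2$, checked for each design | Convolution, (9), for all designs |
| Worst sample frequency | Sign-change theorem, closed form of $B_{r,k}$, and comparison of its ratios | One integral, (10) |

In fact $\mathcal W_1\subset\mathcal W_2$. For $\boldsymbol w\in\mathcal W_1$, inequality (9) below with $r=m$ reads $R_m(\gamma+t)\le R_m(\gamma)$, and $m$, $\gamma>0$ and $t\ge0$ are arbitrary.

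The sign-change theorem is not needed for any result above, but it remains useful when $B_r$ has no closed form. We state it with denominators cleared. It too has a short proof, by the Cauchy–Binet identity as used in the theory of total positivity (Karlin, 1968).

**Proposition 1 (Hoshino, 2023, Theorem 5)** *A characteristic sequence belongs to $\mathcal W_1$ if $B_{r+1,l}B_{r,k}\ge B_{r+1,k}B_{r,l}$ whenever $1\le k<l\le r$.*

## Appendix—Proofs

### Proof of Theorem 1

For the neighbors (1), all factors of (5) cancel except those of cells $k$ and $j$. By (3),

$$\frac{\mathrm P(\vec m;\vec n)}{\mathrm P(\vec m;\vec n')}=\frac{R_{m_k}(a_k+\gamma_k)}{R_{m_j}(a_j+\gamma_j)}\le R_{m_k}(a_k+\gamma_k). \tag{8}$$

For $r\le m$ and $t\ge0$, identity (4) and $B_{r-i}(t)\ge0$ give

$$B_r(\gamma+1+t)=\sum_{i=0}^r\binom riB_i(\gamma+1)B_{r-i}(t)\le M\sum_{i=0}^r\binom riB_i(\gamma)B_{r-i}(t)=MB_r(\gamma+t). \tag{9}$$

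Since $a_k+\gamma_k\ge\gamma$, the ratio (8) is at most $M$. This proves sufficiency.

For the converse, choose $k$ with $\gamma_k=\gamma$, any $j\ne k$, and $\vec a=(n-1)\vec e_j$. If $m_k=r$ and $m_j=0$, the ratio (8) equals $R_r(\gamma)$. Such a sample always exists for $r=m$. When $J\ge3$ it exists for every $r\le m$, because a third cell can take the other $m-r$ units. Under either proviso the value $M$ is therefore attained. □

### Proof of Theorem 2

For $r\ge0$ and $t>0$, the logarithmic derivative of $B_r(t)=t(t+r)^{r-1}$ is $1/t+(r-1)/(t+r)$. Factoring it, we obtain

$$\log R_r(\lambda)=\int_\lambda^{\lambda+1}\Big(1+\frac1t\Big)\frac r{t+r}\,dt. \tag{10}$$

The integrand increases with $r$. Hence $M=R_m(\gamma)$, which is the left side of (7), and Theorem 1 applies. □

### Proof of Theorem 3

Let $\epsilon>1$. By (10), $R_m(\lambda)$ increases strictly with $m$, and hence so does $\gamma_m^*$. The explicit form in (7) shows that $R_m(\lambda)\to e(1+1/\lambda)$. Thus a number $\lambda>0$ is an upper bound of all the $\gamma_m^*$ if and only if $e(1+1/\lambda)\le e^\epsilon$. The least such number is $1/(e^{\epsilon-1}-1)$, which proves (i).

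Next apply the mean value theorem to (10) with $r=m$ and $\lambda=\gamma_m^*$. It gives a number $\xi>0$ such that $\xi-1<\gamma_m^*<\xi$ and $(1+1/\xi)\,m/(\xi+m)=\epsilon$. The last equation is equivalent to

$$\xi=\Big(\frac1\epsilon-1\Big)m+\frac m{\epsilon\xi}.$$

If $\epsilon=1$, then $\xi=\sqrt m$, which proves (ii). If $\epsilon<1$, then $\xi>(1/\epsilon-1)m$, and consequently $0<m/(\epsilon\xi)<1/(1-\epsilon)$. This proves (iii). □

### Proof of Proposition 1

Let $r\ge1$, $\lambda>0$ and $\mu=\lambda+1$. Expanding both products and pairing the terms indexed by $(k,l)$ and $(l,k)$ gives

$$B_{r+1}(\mu)B_r(\lambda)-B_{r+1}(\lambda)B_r(\mu)=\sum_{1\le k<l\le r+1}\big(B_{r+1,l}B_{r,k}-B_{r+1,k}B_{r,l}\big)\big(\mu^l\lambda^k-\mu^k\lambda^l\big).$$

The first factor is nonnegative, by hypothesis when $l\le r$ and by $B_{r,r+1}=0$ when $l=r+1$. The second is positive since $\mu>\lambda$. Hence $R_{r+1}(\lambda)\ge R_r(\lambda)$. □

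## References

[1] Comtet, L. (1974). *Advanced Combinatorics*. D. Reidel, Boston.

[2] Consul, P.C. and Mittal, S.P. (1977). Some discrete multinomial probability models with predetermined strategy. *Biometrical Journal*, **19**, 161–173.

[3] Derbazi, Z. (2026). Kernel characterisations of stochastic orders within parametric density families. arXiv:2605.18751.

[4] Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference, TCC 2006*, 265–284.

[5] Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, **9**, 211–407.

[6] Hoshino, N. (2023). Differentially private sampling from a finite population. *Discussion Paper Series*, **74**, Faculty of Economics and Management, Kanazawa University.

[7] Huillet, T. and Martínez, S. (2013). Occupancy distributions arising in sampling from Gibbs-Poisson abundance models. arXiv:1307.3000.

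[8] Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press, Stanford.

[9] Machanavajjhala, A., Kifer, D., Abowd, J., Gehrke, J. and Vilhuber, L. (2008). Privacy: Theory meets practice on the map. *Proceedings of the 24th IEEE International Conference on Data Engineering*, 277–286.

[10] Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics, **1875**, Springer.

[11] Quick, H. (2019). Generating Poisson-distributed differentially private synthetic data. arXiv:1906.00455.
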